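# EFFICIENCY BOUNDS FOR ONE-SIDED KERNEL ESTIMATION OF A DISCONTINUITY POINT IN GENERALIZED LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A jump of fixed size in a steep exponential family regression can be located at rate $n^{-1}$ by maximizing a smooth contrast of two one-sided locally constant fits. The efficiency of a contrast is defined as the ratio of its error exponent to the Chernoff information, in the worst case over the two levels at the jump. For Poisson and binomial responses, no difference of link-transformed fits has efficiency above $(1-\log 2)/2$. The identity link attains this bound, and the canonical link has efficiency zero. A fully efficient link exists exactly when the $2/3$ power of the variance function is a polynomial of degree at most two. An area contrast is constructed which is fully efficient in every steep one-parameter family. With two or more parameters, the efficiencies of all contrasts are bounded away from one unless the graph of the conjugate of the cumulant function lies on a quadric.

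*AMS subject classifications.* Primary 62G08, 62J12; Secondary 62G20.
*Keywords.* Change point, Chernoff information, link function, one-sided kernel, quadric.

## 1. INTRODUCTION

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ has density $f$ on $[0,1]$. Given $X=x$, let $Y$ follow the member with mean $m(x)$ of a natural exponential family

$$P_\mu(dy)=\exp\{\langle\theta,y\rangle-\kappa(\theta)\}\,\nu(dy),\qquad \mu=\kappa'(\theta),\quad y\in\mathbb R^d,\tag{1.1}$$

with variance function $V$. The function $m$ jumps from $a$ to $b$ at an unknown point $\tau$.

For $d=1$, Huh (2004) estimated $\tau$ by maximizing $g(\widehat m_+(x))-g(\widehat m_-(x))$, where $\widehat m_\pm$ are one-sided kernel fits and $g$ is the canonical link. For the asymptotic analysis he took locally constant fits and replaced $g$ by the identity. Both links give the optimal rate $n^{-1}$, so any improvement has to concern the limit distribution. This paper determines how much can be gained by changing the link, and then by changing the whole function of $(\widehat m_-,\widehat m_+)$ which is maximized.

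One-sided kernel estimators were studied in ordinary regression by Müller (1992). For Gaussian errors, Loader (1996) showed that a kernel which is positive at the origin reproduces the behavior of the parametric maximum likelihood estimator, whose limit was found by Hinkley (1970). Grégoire and Hamrouni (2002) obtained a compound Poisson limit under random design; see also Grønneberg *et al.* (2026). Huh (2010) treated local polynomial likelihood fits, and Kirch and Reckruehm (2022) developed a general theory of moving window Wald and score statistics. For known distributions, Yadav *et al.* (2026) bound the localization error from both sides in terms of Chernoff information. None of these works appears to determine the efficiency of a link, or to decide for which families Loader's equivalence can hold.

Efficiency is measured below by the error exponent divided by the Chernoff information, minimized over $(a,b)$. For a fixed jump, a steep family, and locally constant fits with a common smooth kernel and bandwidth, the answers are as follows.

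1. For Poisson and binomial responses the largest efficiency of any link is exactly $(1-\log2)/2=0.153\ldots$. The log, logit, probit and variance-stabilizing links have efficiency zero.
2. A link of efficiency one exists if and only if $V^{2/3}$ is a polynomial of degree at most two. This leaves five types of families.
3. For $d=1$, the contrast $|\int_s^t(u-s)(t-u)V(u)^{-1}du|$ has efficiency one, and it is essentially the only such contrast.
4. For $d\ge2$, efficiency one can be approached only in quadric families. It cannot be approached for multinomial responses, or for normal responses whose mean and variance may both jump.

These bounds concern estimators obtained from a single scan. They do not apply to procedures which refit near a pilot estimate, such as those of Müller and Song (1997) and Gijbels *et al.* (1999).

Section 2 defines the estimators. Section 3 states the results, and Section 4 evaluates them in particular families. The proofs are given in Section 5.

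## 2. MODEL AND ESTIMATION

The family (1.1) is assumed throughout to be minimal and steep, with $\theta$ ranging over the interior of the natural parameter space. Its mean domain $M$ is then open and convex. The convex conjugate $\psi$ of $\kappa$ is smooth on $M$, with $\psi'=\theta$ and $\psi''=V^{-1}$ (Barndorff-Nielsen, 1978). Put

$$I(y\|\mu)=\psi(y)-\psi(\mu)-\langle\psi'(\mu),y-\mu\rangle .$$

For $y\in M$ this is the Kullback–Leibler divergence of $P_y$ from $P_\mu$. When $d=1$ it equals $\int_\mu^y(y-t)V(t)^{-1}dt$.

To cover grouped data, each response is allowed to be the average of $r$ conditionally independent draws from $P_{m(X)}$. The model of Huh (2004) has $r=d=1$. The following assumptions are made, with $Q\subset(0,1)$ a closed interval containing $\tau$ in its interior.

**(A1)** The function $m:[0,1]\to M$ is continuous on $[0,\tau)$ and on $[\tau,1]$. The limit $a=m(\tau-)$ exists in $M$ and differs from $b=m(\tau)$.

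**(A2)** The kernel $K\ge0$ is twice continuously differentiable on $[0,1]$ and vanishes elsewhere. Moreover $\int K=1$, $K(0)>0$ and $K(1)=0$.

**(A3)** $h\to0$ and $nh/\log n\to\infty$.

**(A4)** The density $f$ is continuous and positive on $[0,1]$.

The one-sided fits are $\widehat m_\pm(x)=\sum_j w_j^\pm(x)Y_j/\sum_jw_j^\pm(x)$, where

$$w_j^+(x)=K\Big(\frac{X_j-x}{h}\Big)1_{[X_j\ge x]},\qquad w_j^-(x)=K\Big(\frac{x-X_j}{h}\Big)1_{[X_j<x]} .$$

A *contrast* is a continuous function $D$ on $M\times M$ which vanishes on the diagonal, is continuously differentiable off it, and increases when either argument moves directly away from the other:

$$\langle D_1(s,t),s-t\rangle>0,\qquad \langle D_2(s,t),t-s\rangle>0\qquad(s\ne t).\tag{2.1}$$

Here $D_1,D_2$ are the partial gradients. Write $\widehat D(x)=D(\widehat m_-(x),\widehat m_+(x))$, and let $\widehat\tau_D\in Q$ be any estimator with

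$$\widehat D(\widehat\tau_D)\ge\sup_{x\in Q}\widehat D(x)-n^{-1}.$$

With probability tending to one all the fits exist and lie in $M$. Otherwise $\widehat\tau_D$ is arbitrary.

For $d=1$, a *link* is a continuously differentiable function $g$ on $M$ with $g'>0$. It defines the contrast $D_g(s,t)=|g(t)-g(s)|$, which gives Huh's estimator for a jump of unknown sign. The alternative proposed here is the *area contrast*

$$A(s,t)=\left|\int_s^t\frac{(u-s)(t-u)}{V(u)}\,du\right|.\tag{2.2}$$

It is twice the area between the graph of $\psi$ and its chord from $s$ to $t$.

## 3. ASYMPTOTIC PROPERTIES

A contrast enters the limit distribution through its *score*, the affine function

$$\sigma_D(y)=\langle D_2(a,b),y-b\rangle-\langle D_1(a,b),y-a\rangle .\tag{3.1}$$

By (2.1), $\sigma_D(a)<0<\sigma_D(b)$. Let $Y_j^-$ and $Y_j^+$, $j\ge1$, be independent responses with means $a$ and $b$ respectively. Define $W(0)=0$ and

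$$W(k)=-\sum_{j=1}^k\sigma_D(Y_j^+),\qquad W(-k)=\sum_{j=1}^k\sigma_D(Y_j^-),\qquad k\ge1 .$$

The signed number of observations which $x$ puts on the wrong side of the jump is

$$N(x)=\#\{j:X_j<x\}-\#\{j:X_j<\tau\}.$$

**THEOREM 3.1.** *Under (A1)–(A4), for every contrast and every fixed $r$, the sequences $n(\widehat\tau_D-\tau)$ and $N(\widehat\tau_D)$ are tight. Each subsequential limit law of $N(\widehat\tau_D)$ is that of a variable $N$, defined jointly with $W$, such that $W(N)=\max_kW(k)$ almost surely.*

This formulation allows for ties with lattice responses. Lemma 5.3 also shows that the limit of $nh\{\widehat D(\tau+z/n)-\widehat D(\tau)\}$ has an atom at zero, because with probability tending to $e^{-f(\tau)|z|}$ no design point separates the two arguments. The Brownian limit in Theorem 3.1 of Huh (2004) therefore does not hold for a fixed jump, and it is not used here.

The maximum likelihood estimator with known levels leads to the same walk (Hinkley, 1970), with $\sigma_D$ replaced by the affine function $\lambda=\log(dP_b/dP_a)$. On $M$,

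$$\lambda(y)=I(y\|a)-I(y\|b),\qquad \lambda(a)=-I(a\|b),\qquad\lambda(b)=I(b\|a).\tag{3.2}$$

For affine $\sigma$ with $\sigma(a)<0<\sigma(b)$, define

$$\mathcal E(\sigma)=\min\Big\{\inf_{\sigma(y)\ge0}I(y\|a),\ \inf_{\sigma(y)\le0}I(y\|b)\Big\},$$

and put $\mathcal E_D(a,b)=\mathcal E(\sigma_D)$. The Chernoff information is

$$C(a,b)=-\min_{0\le t\le1}\log\int dP_a^{1-t}dP_b^t.$$

**THEOREM 3.2.** *Suppose that (A1)–(A4) hold.*

*(a) For $k\ge1$, the upper and lower limits of $P(|N(\widehat\tau_D)|\ge k)$ as $n\to\infty$ are both of the form $\exp[-rk\{\mathcal E_D(a,b)+o(1)\}]$ as $rk\to\infty$.*

*(b) $\mathcal E_D(a,b)\le C(a,b)$, with equality if and only if $\sigma_D$ is a positive multiple of $\lambda$.*

*(c) If $m$ is a step function with known levels $a,b$, then every estimator $\widetilde\tau$ satisfies*

$$\liminf_{n\to\infty}\ \sup_{\tau\in Q}P_\tau(N(\widetilde\tau)\ne0)\ge\exp[-r\{C(a,b)+o(1)\}],\qquad r\to\infty .$$

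Thus $C$ is the tail exponent of maximum likelihood with known levels. It is also the best exponent of any estimator for splitting grouped data correctly. The *efficiency* of a contrast is accordingly defined as

$$\operatorname{eff}(D)=\inf_{a\ne b}\ \frac{\mathcal E_D(a,b)}{C(a,b)} .$$

By (b), $\operatorname{eff}(D)=1$ means that $W$ is a positive multiple of the log-likelihood walk for all levels and all $r$, including $r=1$.

Theorems 3.1 and 3.2 adapt standard arguments. The main results are the next four theorems.

**THEOREM 3.3.** *Let $d=1$ and $e_0=(1-\log2)/2$.*

*(a) Suppose that $\nu$ is carried by the nonnegative integers and gives positive mass to $0$ and $1$. Then $\operatorname{eff}(D_g)\le e_0$ for every link $g$. If in addition $g'$ is regularly varying at $0$ with nonzero index, then $\operatorname{eff}(D_g)=0$.*

*(b) If $V$ is concave, the identity link has efficiency at least $e_0$.*

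*In particular, for Poisson and binomial responses,*

$$\max_g\ \operatorname{eff}(D_g)=\frac{1-\log2}{2}.$$

For such responses and any link, there are therefore levels at which more than $6.5$ times as many replicates are needed to match the optimal exponent.

**THEOREM 3.4.** *Let $d=1$. Then $\sup_g\operatorname{eff}(D_g)=1$ if and only if $V^{2/3}$ is a polynomial of degree at most two. In that case $\operatorname{eff}(D_g)=1$ exactly when $g'$ is proportional to $V^{-1/3}$.*

The transformation $\int V^{-1/3}$ is the one used for Anscombe residuals (McCullagh and Nelder, 1989). For $d=1$ the loss in Theorems 3.3 and 3.4 disappears once the contrast is not required to be a difference.

**THEOREM 3.5.** *Let $d=1$. The area contrast satisfies $\sigma_A=|b-a|\lambda$, so that $\operatorname{eff}(A)=1$. Every contrast of efficiency one is a strictly increasing function of $A$ on each of the sets $\{s<t\}$ and $\{s>t\}$.*

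By Theorem 3.5, a link is fully efficient only when the chord area depends on $|g(t)-g(s)|$ alone. This is the area Poritsky property from the theory of outer billiards, which is known to characterize conics; see Glutsyuk (2019, Theorem 1.13) and Arnold and Tabachnikov (2020). A direct proof of Theorem 3.4 is given below.

Call the family *quadric* if there is a polynomial $G(\mu,z)$ of degree two such that

$$G(\mu,\psi(\mu))=0,\qquad \rho(\mu):=\partial_zG(\mu,\psi(\mu))>0\qquad(\mu\in M).\tag{3.3}$$

**THEOREM 3.6.** *Let $d\ge2$.*

*(a) In a quadric family, $D(s,t)=\rho(s)I(t\|s)$ is a contrast of efficiency one.*

*(b) In any other family there are $\epsilon>0$ and a compact set of pairs $(a,b)$, $a\neq b$, such that every contrast satisfies $\mathcal E_D(a,b)\le(1-\epsilon)C(a,b)$ at some pair in that set. Hence $\sup_D\operatorname{eff}(D)<1$.*

The constant $\epsilon$ depends on the family, and the proof does not give its value.

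## 4. NUMERICAL EXAMPLES

For $d=1$ the score has a single root $c$ between $a$ and $b$, and

$$\mathcal E_D(a,b)=\min\{I(c\|a),I(c\|b)\}.\tag{4.1}$$

For a link, this root is

$$c_g(a,b)=\frac{g'(a)a+g'(b)b}{g'(a)+g'(b)} .\tag{4.2}$$

Consider first Poisson responses, for which $I(x\|y)$ equals

$$H(x,y)=x\log(x/y)-x+y.$$

Table 4.1 is computed from (4.1). Its first numerical column corresponds to the jump size in the Poisson example of Huh (2004).

TABLE 4.1 *The ratio $\mathcal E_D/C$ for Poisson responses, with $\Delta=\log(b/a)$*

| Contrast | Root $c$ | $\Delta=1$ | $\Delta=3$ | $\Delta=5$ | $\Delta\to\infty$ |
|---|---|---|---|---|---|
| log link | $2ab/(a+b)$ | 0.44 | 0.05 | 0.005 | 0 |
| square root link | $\sqrt{ab}$ | 0.83 | 0.51 | 0.27 | 0 |
| identity link | $(a+b)/2$ | 0.72 | 0.43 | 0.31 | 0.153 |
| area | $(b-a)/\Delta$ | 1 | 1 | 1 | 1 |

For the log link $c<2a$, so the exponent stays below $(2\log2-1)a$ however large $b$ is. In Huh's Bernoulli example $a+b=1$. The logit score and $\lambda$ then both vanish at $1/2$, so the loss does not appear at those levels.

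For $s<t$, the area contrast has the closed forms

$$\begin{aligned}
\text{Poisson:}\quad&\tfrac12(t^2-s^2)-st\log(t/s),\\
\text{Bernoulli:}\quad&t-s-st\log(t/s)-(1-s)(1-t)\log\{(1-s)/(1-t)\},\\
\text{exponential:}\quad&(s+t)\log(t/s)-2(t-s).
\end{aligned}$$

The two-sample likelihood ratio contrast $\psi(s)+\psi(t)-2\psi((s+t)/2)$ is not a substitute for $A$. At levels $\mu\mp\delta/2$ its root is $\mu+\delta^2\psi'''(\mu)/\{8\psi''(\mu)\}+o(\delta^2)$. The root of $\lambda$ has the same expansion with $12$ in place of $8$. For $d=1$ this contrast is therefore fully efficient only when $V$ is constant.

Table 4.2 lists the families of Theorem 3.4, up to affine transformations of $Y$ and constant factors in $V$.

TABLE 4.2 *The families with a fully efficient link*

| $V(\mu)$ | Family | Link |
|---|---|---|
| $1$ | normal | $\mu$ |
| $\mu^{3/2}$ | Poisson sum of exponentials | $\sqrt\mu$ |
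| $\mu^3$ | inverse Gaussian | $\log\mu$ |
| $(\mu^2+1)^{3/2}$ | normal inverse Gaussian | $\operatorname{arsinh}\mu$ |
| $(\mu^2-1)^{3/2}$ | shifted Poisson sum of Bessel variables | $\operatorname{arcosh}\mu$ |

The last family has $\kappa(\theta)=-\sqrt{\theta^2-1}=\theta+\int_0^\infty e^{\theta x}x^{-1}\mathrm I_1(x)dx$ for $\theta<-1$, where $\mathrm I_1$ is the modified Bessel function. The only remaining quadratic is $1-\mu^2$. After normalization it would give $\kappa'(\theta)=\theta/\sqrt{1+\theta^2}$, on the whole line by steepness. This is impossible, since the logarithmic derivative of an entire Laplace transform is meromorphic.

In a quadric family $\psi$ is algebraic along every line. Theorem 3.6(b) thus applies to multinomial responses with at least three categories and to vectors of independent Poisson counts. It also applies to the pair $(Y,Y^2)$ from a normal response with unknown mean and variance, where $\psi=-\frac12\log(\mu_2-\mu_1^2)+\text{const}$. Multivariate normal families with known covariance are quadric.

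## 5. PROOFS

Assumptions (A1)–(A4) are in force in the first three lemmas, and $r$ is fixed.

**LEMMA 5.1.** *If $L\in C^1[0,1]$, then uniformly in $x\in Q$,*

$$\frac1{nh}\sum_{x\le X_j\le x+h}L\Big(\frac{X_j-x}h\Big)\binom1{Y_j}=f(x)\int_0^1L(u)\binom1{m(x+hu)}du+o_p(1).$$

*The corresponding statement holds to the left of $x$.*

PROOF. Let $\phi(y)$ be $1$, or the positive or negative part of a coordinate of $y$. Since $L(u)=L(1)-\int_0^1L'(v)1_{[u\le v]}dv$, it suffices to show that $\sum_{X_j\in B}\phi(Y_j)$ differs from its mean by $o_p(nh)$, uniformly over intervals $B$ of length at most $h$.

The range of $m$ lies in a compact subset of $M$, so some conditional exponential moment of $|Y|$ is uniformly bounded. Divide $[0,1]$ into cells of length $\delta h$. By Bernstein's inequality, the sum over one cell deviates from its mean by more than $\delta^2nh$ with probability at most $2e^{-c_\delta nh}$, where $c_\delta>0$. By (A3), with probability tending to one no cell does so. The sums are monotone in $B$ and each cell has mean $O(\delta nh)$. The deviation is then $O(\delta nh)$ for every $B$, and $\delta$ is arbitrary. □

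**LEMMA 5.2.** *For Lipschitz $\phi$ and $\epsilon>0$,*

$$\lim_{T\to\infty}\limsup_{n\to\infty}P\Big(\sup_{T/n\le t\le h}\Big|\frac1{nt}\sum_{\tau\le X_j<\tau+t}\phi(Y_j)-f(\tau)E\phi(Y_1^+)\Big|>\epsilon\Big)=0 .$$

*The same holds to the left of $\tau$ with $Y_1^-$.*

PROOF. One may assume $\phi\ge0$. Uniformly in $t\le2h$, the sum has mean $nt\{f(\tau)E\phi(Y_1^+)+o(1)\}$ and variance $O(nt)$. Apply Chebyshev's inequality at the points $t_i=(1+\delta)^iT/n\le 2h$. The probability that some sum deviates from its mean by more than $\delta nt_i$ is $O(\delta^{-3}T^{-1})$. Monotonicity covers the intermediate values of $t$ when $\delta$ is small. □

Let $W_n$ be defined like $W$ from the observed responses, taken in order of distance from $\tau$ on each side. Put $W_n=0$ beyond the sample.

**LEMMA 5.3.** *If $\delta_n\to0$, then uniformly in $|x-\tau|\le\delta_nh$,*

$$\frac{nhf(\tau)}{K(0)}\{\widehat D(x)-\widehat D(\tau)\}=W_n(N(x))+o_p(1)(1+n|x-\tau|).$$

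PROOF. Let $x_1<x_2$ be the points $x,\tau$ in increasing order, and put $t=x_2-x_1$. With $S_\pm(x)=\sum_jw_j^\pm(x)$,

$$S_\pm(x_2)\{\widehat m_\pm(x_2)-\widehat m_\pm(x_1)\}=\sum_j\{w_j^\pm(x_2)-w_j^\pm(x_1)\}\{Y_j-\widehat m_\pm(x_1)\}.\tag{5.1}$$

Set $K'=0$ outside $[0,1]$. Since $K(1)=0$,

$$w_j^\pm(x_2)-w_j^\pm(x_1)=\mp K(0)1_{[x_1\le X_j<x_2]}\mp\frac1h\int_{x_1}^{x_2}K'\Big(\pm\frac{X_j-s}h\Big)ds .\tag{5.2}$$

Uniformly in $|s-\tau|\le\delta_nh$, Lemma 5.1 with $L=K$ gives $S_\pm(s)/(nh)\to f(\tau)$, $\widehat m_+(s)\to b$ and $\widehat m_-(s)\to a$ in probability. With $L=K'$ it gives, again uniformly,

$$\sum_jK'\Big(\pm\frac{X_j-s}h\Big)\{Y_j-\widehat m_\pm(x_1)\}=o_p(nh).$$

The integral in (5.2) therefore contributes $o_p(1)nt$ to (5.1). By Lemma 5.2, $\sum_{x_1\le X_j<x_2}(1+|Y_j|)=O_p(1)(1+nt)$ uniformly. Hence

$$\begin{aligned}
\frac{nhf(\tau)}{K(0)}\{\widehat m_+(x_2)-\widehat m_+(x_1)\}&=-\sum_{x_1\le X_j<x_2}(Y_j-b)+o_p(1)(1+nt),\\
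\frac{nhf(\tau)}{K(0)}\{\widehat m_-(x_2)-\widehat m_-(x_1)\}&=\sum_{x_1\le X_j<x_2}(Y_j-a)+o_p(1)(1+nt).
\end{aligned}$$

The result follows from the mean value theorem and the continuity of the gradient of $D$ at $(a,b)$. □

In the next lemma $\|\cdot\|$ is any norm on the space of affine functions.

**LEMMA 5.4.** *(a) If $\sigma$ is affine and $\sigma(a)<0<\sigma(b)$, then $0<\mathcal E(\sigma)\le\mathcal E(\lambda)=C(a,b)$.*

*(b) Let $(a_k,b_k)\to(a,b)\in M\times M$ with $a\ne b$. Let $\sigma_k$ be affine with $\sigma_k(a_k)<0<\sigma_k(b_k)$, and compute $\mathcal E(\sigma_k)$ at $(a_k,b_k)$. If $\mathcal E(\sigma_k)/C(a_k,b_k)\to1$, then $\sigma_k/\|\sigma_k\|\to\lambda/\|\lambda\|$.*

PROOF. (a) Positivity holds because $I(\cdot\|\mu)$ has compact level sets and vanishes only at $\mu$. Let $t\in(0,1)$ be the minimizer in the definition of $C=C(a,b)$, and define $y^*\in M$ by $\psi'(y^*)=(1-t)\psi'(a)+t\psi'(b)$. The first order condition is $\lambda(y^*)=0$, and it gives $I(y^*\|a)=I(y^*\|b)=C$. Since $y^*$ lies in one of the half-spaces $\{\sigma\ge0\}$ and $\{\sigma\le0\}$, it follows that $\mathcal E(\sigma)\le C$.

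The gradients of $I(\cdot\|a)$ and $I(\cdot\|b)$ at $y^*$ are $t\nabla\lambda$ and $-(1-t)\nabla\lambda$. By convexity,

$$I(y\|a)\ge C+t\lambda(y),\qquad I(y\|b)\ge C-(1-t)\lambda(y).$$

Thus $\mathcal E(\lambda)=C$.

(b) Let $\sigma$ be a limit point of $\sigma_k/\|\sigma_k\|$. If $y\in M$ and $I(y\|a)<C$, then eventually $I(y\|a_k)<\mathcal E(\sigma_k)$. Hence $\sigma_k(y)<0$ and $\sigma(y)\le0$. In the same way $I(y\|b)<C$ implies $\sigma(y)\ge0$.

Consequently, if $\langle\nabla\lambda,v\rangle>0$, then $\sigma(y^*-\epsilon v)\le0\le\sigma(y^*+\epsilon v)$ for all small $\epsilon>0$. So $\sigma(y^*)=0$, and $\nabla\sigma$ is a nonnegative multiple of $\nabla\lambda$. Since $\|\sigma\|=1$, this gives $\sigma=\lambda/\|\lambda\|$. □

Below, subscripts $i,j,k,l$ denote partial derivatives. Part (c) of the next lemma is a form of the classical Maschke–Pick–Berwald theorem (see Nomizu and Sasaki, 1994), and its proof is included for completeness.

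**LEMMA 5.5.** *(a) Suppose that a smooth function $\rho>0$ on $M$ and a constant $\alpha$ satisfy*

$$\rho\psi_{ijk}+\rho_i\psi_{jk}+\rho_j\psi_{ik}+\rho_k\psi_{ij}=0,\qquad\rho_{ij}=\alpha\psi_{ij}.\tag{5.3}$$

*Then (3.3) holds with this $\rho$.*

*(b) If (3.3) holds, then*

$$\rho(a)I(b\|a)=\rho(b)I(a\|b)\qquad(a,b\in M).\tag{5.4}$$

*(c) Let $d\ge2$. Suppose that for each $\mu\in M$ there is a linear form $L_\mu$ with $\psi'''(\mu)[u,u,u]=L_\mu(u)\,\psi''(\mu)[u,u]$ for all $u$. Then the family is quadric.*

PROOF. (a) The second equation gives $\rho=\alpha\psi+\ell$ with $\ell$ affine. The third derivatives of $q=\alpha\psi^2/2+\ell\psi$ equal the left side of the first equation. So $q$ is a polynomial of degree at most two, and one may take $G(\mu,z)=\alpha z^2/2+\ell(\mu)z-q(\mu)$.

(b) Put $p_a=(a,\psi(a))$ and $p_b=(b,\psi(b))$. The differential of $G$ at $p_a$ vanishes on the tangent plane of the graph, so its value at $p_b-p_a$ is $\rho(a)I(b\|a)$. If $G_2$ is the homogeneous quadratic part of $G$, then

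$$0=G(p_b)-G(p_a)=\rho(a)I(b\|a)+G_2(p_b-p_a).$$

The last term is symmetric in $a$ and $b$.

(c) Polarization gives $\psi_{ijk}=v^{(i)}\psi_{jk}+v^{(j)}\psi_{ik}+v^{(k)}\psi_{ij}$ for a vector $v=v(\mu)$. Contraction with the inverse Hessian $\psi^{jk}$ gives $\partial_i\log\det\psi''=(d+2)v^{(i)}$. Hence the first equation of (5.3) holds with $\rho=(\det\psi'')^{-1/(d+2)}$.

Differentiate that equation in the direction $l$, and subtract the same expression with $k$ and $l$ exchanged. The result is

$$\rho_{il}\psi_{jk}+\rho_{jl}\psi_{ik}=\rho_{ik}\psi_{jl}+\rho_{jk}\psi_{il}.$$

Contraction with $\psi^{jk}$ gives $\rho_{il}=\alpha\psi_{il}$ for a smooth function $\alpha$. Symmetry of third derivatives yields $\alpha_k\psi_{ij}=\alpha_j\psi_{ik}$, and one more contraction gives $(d-1)\alpha_k=0$. So $\alpha$ is constant and (a) applies. □

Theorem 3.6(b) rests on a closed path of pairs $(a,b)$ along which a nearly efficient contrast would have to increase everywhere. Write $a=\mu-u$ and $b=\mu+u$, and let

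$$\Omega=\{(\mu,u):\mu\pm u\in M,\ u\ne0\}.$$

A tangent vector at $(\mu,u)$ is called *admissible* if it has the form $\xi=(\beta u,v)$ with $\beta\in\mathbb R$ and $v\in\mathbb R^d$. For such $\xi$ and affine $\sigma$, put

$$\Gamma(\xi,\sigma)=\langle\nabla\sigma,v\rangle-\beta\sigma(\mu).$$

By (3.1), every contrast satisfies

$$dD(\xi)=\langle D_2-D_1,v\rangle+\beta\langle D_1+D_2,u\rangle=\Gamma(\xi,\sigma_D).\tag{5.5}$$

An admissible $\xi$ is called *null* if $\Gamma(\xi,\lambda)=0$ and *positive* if $\Gamma(\xi,\lambda)>0$. Here $\lambda$ is the log-likelihood ratio at the base point of $\xi$.

**LEMMA 5.6.** *If $d\ge2$ and the family is not quadric, then $\Omega$ contains a closed piecewise smooth path all of whose velocities, including the one-sided ones, are positive.*

PROOF. *Step 1: the null vectors.* Put

$$\psi_e=\tfrac12\{\psi(\mu+u)+\psi(\mu-u)\},\qquad\psi_o=\tfrac12\{\psi(\mu+u)-\psi(\mu-u)\}.$$

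The map $\pi(\mu,u)=(\mu,\psi_e)\in\mathbb R^{d+1}$ sends a chord of the graph of $\psi$ to its midpoint. The vector field $R=(0,u)$ satisfies $d\psi_e(R)>0$ by strict convexity, so $\pi$ is a submersion on $\Omega$. From (3.2),

$$\lambda(\mu)=2\psi_o-\langle\psi'(a)+\psi'(b),u\rangle,\qquad\Gamma(\xi,\lambda)=2\{d\psi_e(\xi)-\beta\psi_o\}.$$

Thus $R$ is positive, and the null vectors are exactly those with $d\pi(\xi)\in\mathbb R\,(u,\psi_o)$. They form a smooth subbundle containing $\ker d\pi$.

*Step 2: a midpoint whose chords are not coplanar.* By Lemma 5.5(c), there is a point $\mu_0$ at which no form $L_{\mu_0}$ exists. For small $t>0$ the set

$$F_t=\{u:\psi_e(\mu_0,u)=\psi(\mu_0)+t^2/2\}$$

meets each ray from the origin once and is diffeomorphic to a sphere. It is connected because $d\ge2$.

For some such $t$, the vectors $(u,\psi_o(\mu_0,u))$, $u\in F_t$, span $\mathbb R^{d+1}$. Indeed, suppose not. Since $F_t$ spans $\mathbb R^d$, for every small $t$ there is then a linear form $L_t$ with

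$$\psi_o(\mu_0,u)-\langle\psi'(\mu_0),u\rangle=t^2L_t(u),\qquad u\in F_t .$$

Fix $\omega$ with $\psi''(\mu_0)[\omega,\omega]=1$. The point $s\omega\in F_t$, $s>0$, satisfies $s/t\to1$ as $t\to0$. Taylor expansion gives $L_t(\omega)\to\psi'''(\mu_0)[\omega,\omega,\omega]/6$. A pointwise limit of linear forms is linear, so by homogeneity a form $L_{\mu_0}$ exists. This is a contradiction.

*Step 3: motion in all directions.* This step follows the orbit argument of Sussmann (1973). Fix $t$ as in Step 2 and a point $p$ of the fibre $F=\{\mu_0\}\times F_t$. Let $\mathcal G$ be the group generated by the flows $e^{sZ}$ of smooth compactly supported null vector fields $Z$. Let $U$ be the span of the vectors $(\gamma_*Z)(p)$, where $\gamma\in\mathcal G$ and $Z$ is such a field. Clearly $U\supset\ker d\pi_p$.

Fields tangent to the fibres of $\pi$ are null, and their flows preserve $\pi$. The orbits of these flows are open in $F$, so by connectedness $F$ is a single orbit. Given $p'=(\mu_0,u')\in F$, there is therefore $\gamma\in\mathcal G$ with $\gamma(p')=p$ and $\pi\circ\gamma=\pi$. Choose a null field $Z$ with $d\pi(Z(p'))=(u',\psi_o(\mu_0,u'))$. Then $d\pi((\gamma_*Z)(p))$ is this same vector. By Step 2, $d\pi(U)=\mathbb R^{d+1}$, so $U$ is the whole tangent space.

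Choose a basis $(\gamma_{i*}Z_i)(p)$, $i=1,\dots,2d$, of $U$. For $s$ near $0\in\mathbb R^{2d}$, let $\Phi_0(s)$ be the result of applying successively to $p$ the maps

$$\gamma_i\circ e^{(1+s_i)Z_i}\circ e^{-Z_i}\circ\gamma_i^{-1},\qquad i=1,\dots,2d .$$

Then $\Phi_0(0)=p$ and $d\Phi_0(0)$ is invertible.

*Step 4: perturbation.* The negative of a null field is null. Hence $\Phi_0$ is a finite composition of flows of null fields, each run for a positive time. Replace every field $Z$ in this composition by $Z+\delta R$, and call the result $\Phi_\delta(s)$. It is defined and smooth for $(\delta,s)$ near zero. By the implicit function theorem, for small $\delta>0$ there is $s$ near zero with $\Phi_\delta(s)=p$. The corresponding trajectory is closed. Its velocities are positive, since $\Gamma(Z+\delta R,\lambda)=\delta\,\Gamma(R,\lambda)>0$. □

**PROOF OF THEOREM 3.1.** Put $\bar K(v)=\int_0^vK$. By Lemma 5.1, uniformly in $x\in Q$, the pair $(\widehat m_-(x),\widehat m_+(x))$ is within $o_p(1)$ of

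$$\begin{cases}(m(x),m(x)),&|x-\tau|>h,\\ (a+\bar K(v)(b-a),\,b),&x=\tau+vh,\ 0\le v\le1,\\ (a,\,b+\bar K(v)(a-b)),&x=\tau-vh,\ 0\le v\le1.\end{cases}$$

These pairs lie in a compact subset of $M\times M$. The contrast vanishes at the first. At the other two it decreases strictly in $\bar K(v)$ from $D(a,b)>0$, by (2.1). Since $\bar K(v)>0$ for $v>0$, it follows that $\widehat\tau_D-\tau=o_p(h)$.

Choose $\delta_n\to0$ with $n\delta_nh\to\infty$ and $P(|\widehat\tau_D-\tau|\le\delta_nh)\to1$. Recall that $E\sigma_D(Y_1^-)<0<E\sigma_D(Y_1^+)$. By Lemmas 5.2 and 5.3 there is $c>0$ such that

$$nh\{\widehat D(x)-\widehat D(\tau)\}\le-cn|x-\tau|\quad\text{whenever }T/n\le|x-\tau|\le\delta_nh,$$

with probability arbitrarily close to one when first $T$ and then $n$ are large. At $x=\widehat\tau_D$ the left side is at least $-h$. So $n(\widehat\tau_D-\tau)$ is tight, and hence so is $N(\widehat\tau_D)$.

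With probability tending to one, a fixed integer $k$ equals $N(x)$ for some $x$ with $n|x-\tau|=O_p(1)$. Lemma 5.3 then gives

$$W_n(N(\widehat\tau_D))\ge W_n(k)-o_p(1).$$

Conditioning on the design and using (A1) shows that $W_n$ converges in law to $W$ in $\mathbb R^{\mathbb Z}$. Every joint subsequential limit $(N,W)$ therefore satisfies $W(N)\ge W(k)$ for all $k$. □

**PROOF OF THEOREM 3.2.** (a) By Cramér's theorem, sample means from $P_b$ obey the large deviation principle with rate function $I(\cdot\|b)$ (Dembo and Zeitouni, 1998, Corollary 6.1.6). Its infima over $\{\sigma_D<0\}$ and $\{\sigma_D\le0\}$ agree, as is seen by moving a point slightly towards $a$ and using convexity. Call the common value $\mathcal E_+$. Then $P(W(k)>0)$ and $P(W(k)\ge0)$ are both $\exp[-rk\{\mathcal E_++o(1)\}]$ as $rk\to\infty$. The same holds on the left with a constant $\mathcal E_-$, and $\mathcal E_D=\min(\mathcal E_+,\mathcal E_-)>0$.

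For $N$ as in Theorem 3.1, the upper bound follows from

$$P(|N|\ge k)\le\sum_{|j|\ge k}P(W(j)\ge0).$$

For the lower bound, suppose $W(k)>0$. Rotate the first $k$ increments cyclically so that they end at the first maximizer of $W$ on $\{0,\dots,k\}$. The last partial sum of the rotated sequence strictly exceeds all the earlier ones. By exchangeability,

$$P(W(k)>W(j)\text{ for }0\le j<k)\ge k^{-1}P(W(k)>0).$$

The independent event that $W(j)\le0$ for all $j<0$ has probability at least some $p_0>0$ not depending on $r$. This holds because $rW(-j)$ is a fixed walk with negative drift, observed at time $rj$. On the intersection of the two events every maximizer of $W$ is at least $k$. So $P(N\ge k)\ge p_0k^{-1}P(W(k)>0)$. The left tail is treated in the same way, and $\log k=o(rk)$.

(b) Apply Lemma 5.4, with a constant sequence in its second part.

(c) Take $\tau_0$ inside $Q$ and $\tau_1=\tau_0+1/n$. With probability tending to $f(\tau_0)e^{-f(\tau_0)}$, exactly one design point lies in $[\tau_0,\tau_1)$. Given such a design, the two models differ only in the response at that point, and no estimate splits the sample correctly for both. The sum of the two conditional error probabilities is at least $\int\min(dP_a^{\otimes r},dP_b^{\otimes r})$. By Chernoff (1952), this equals $\exp[-r\{C(a,b)+o(1)\}]$. □

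**PROOF OF THEOREM 3.3.** (a) The power series of $e^{\kappa(\theta)}$ in $e^\theta$ shows that $V(\mu)/\mu\to1$ as $\mu\downarrow0$. Fix $q\in(0,1)$ and let $b\downarrow0$. Then $I(xb\|yb)/b\to H(x,y)$ uniformly for $x,y\in[q,1]$. By Lemma 5.4(a), $C$ is the maximum of the right side of (4.1) over $c$ between the levels. Therefore

$$\frac{C(qb,b)}b\to C_q:=\max_{q\le x\le1}\min\{H(x,q),H(x,1)\}.$$

As $q\downarrow0$, $H(x,q)\to\infty$ for each $x>0$. Also $H(x,1)\uparrow1$ as $x\downarrow0$. Hence $C_q\to1$ as $q\downarrow0$.

Since $H(x,q)\le x\log(1/q)$ for $q\le x\le1$, (4.1) gives for such $x$ the implication

$$c_g(qb,b)\le xb\ \text{ for all small }b\quad\Longrightarrow\quad\operatorname{eff}(D_g)\le\frac{x\log(1/q)}{C_q}.\tag{5.6}$$

Suppose now that $\operatorname{eff}(D_g)>e_0=H(1/2,1)$. Choose $0<q_0<x_0<1/2$ with $H(x_0,1)/C_{q_0}<\operatorname{eff}(D_g)$. For all small $b$,

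$$I(x_0b\|b)<\operatorname{eff}(D_g)\,C(q_0b,b)\le I(c_g(q_0b,b)\|b).$$

Thus $c_g(q_0b,b)<x_0b$. By (4.2), for all small $b$,

$$\frac{g'(b)}{g'(q_0b)}=\frac{c_g-q_0b}{b-c_g}\le\gamma:=\frac{x_0}{1-x_0}<1 .$$

Iteration gives $g'(b)/g'(q_0^kb)\le\gamma^k$, and so $c_g(q_0^kb,b)\le(q_0^k+\gamma^k)b$. For large $k$, (5.6) yields

$$\operatorname{eff}(D_g)\le\frac{(q_0^k+\gamma^k)\,k\log(1/q_0)}{C_{q_0^k}} .$$

The right side tends to zero, which is a contradiction.

If $g'$ is regularly varying with index $\beta$, then $c_g(qb,b)/b\to x_q=(1+q^{1+\beta})/(1+q^\beta)$ as $b\downarrow0$. Hence

$$\operatorname{eff}(D_g)\le\min\{H(x_q,q),H(x_q,1)\}/C_q.$$

Let $q\downarrow0$. If $\beta>0$, then $x_q\to1$ and $H(x_q,1)\to0$. If $\beta<0$, then $x_q\le q+q^{-\beta}$ and $H(x_q,q)\to0$.

(b) For $a\ne b$ put $\omega(u)=u/V(a+u(b-a))$, $0\le u\le 1$. This function is nondecreasing because $V$ is concave and positive. The root of the identity score is $c=(a+b)/2$, and

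$$I(a\|b)=(b-a)^2\int_0^1\omega(u)du,\qquad I(c\|b)=(b-a)^2\int_0^1\Big(1-\frac1{2u}\Big)_+\omega(u)du .$$

Chebyshev's integral inequality for two nondecreasing functions gives

$$I(c\|b)\ge I(a\|b)\int_{1/2}^1\Big(1-\frac1{2u}\Big)du=e_0I(a\|b)\ge e_0C(a,b).$$

The same argument applies with $a$ and $b$ exchanged, and (4.1) completes the proof. □

**PROOF OF THEOREM 3.4.** The score of $D_g$ takes the values $-g'(b)|b-a|$ at $a$ and $g'(a)|b-a|$ at $b$. By (3.2) and Theorem 3.2(b), $\operatorname{eff}(D_g)=1$ if and only if $\rho=1/g'$ satisfies (5.4).

If $\operatorname{eff}(D_{g_k})\to1$, Lemma 5.4(b) gives

$$g_k'(b)/g_k'(a)\to I(a\|b)/I(b\|a)\qquad(a\ne b).$$

After normalization at one point, $1/g_k'$ therefore converges pointwise to a positive solution of (5.4).

Let $\rho$ be any positive solution of (5.4). The equation shows that $\rho$ is smooth away from any chosen point, and hence everywhere. Differentiating three times in $a$ and putting $b=a$ gives

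$$3\rho'\psi''+2\rho\psi'''=\rho\psi'''.$$

So $\rho^3\psi''$ is constant, that is, $\rho\propto V^{1/3}$. Differentiating (5.4) twice in each variable gives $\rho''(a)\psi''(b)=\rho''(b)\psi''(a)$. So $\rho^3\rho''$ is constant as well. Since

$$(\rho^2)'''=2\rho^{-2}(\rho^3\rho'')',\tag{5.7}$$

$V^{2/3}$ is a polynomial of degree at most two. This proves necessity and the uniqueness of the link.

Conversely, suppose that $V^{2/3}$ is such a polynomial and put $\rho=V^{1/3}$. Then $\rho^3\psi''=1$, and (5.7) gives $\rho''=\alpha\psi''$ for a constant $\alpha$. Thus (5.3) holds, and Lemma 5.5(a) and (b) yield (5.4). □

**PROOF OF THEOREM 3.5.** By symmetry it is enough to consider $a<b$. Differentiation of (2.2) gives $A_2(a,b)=I(a\|b)$ and $A_1(a,b)=-I(b\|a)$, so $A$ is a contrast. For any contrast,

$$\sigma_D(a)=-(b-a)D_2(a,b),\qquad\sigma_D(b)=-(b-a)D_1(a,b).$$

Comparison with (3.2) gives $\sigma_A=(b-a)\lambda$. It also shows that, if $\operatorname{eff}(D)=1$, the gradient of $D$ is everywhere a positive multiple of that of $A$.

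On $\{s<t\}$ the function $A$ increases strictly in $t$, starting from zero, and decreases in $s$. Its level set at height $c>0$ is thus a smooth graph over the interval $\{s:\sup_{t>s}A(s,t)>c\}$, and is connected. Hence $D$ is constant on each level set and increases strictly with the level. □

**PROOF OF THEOREM 3.6.** (a) By (5.4), $D(a,b)=\rho(a)I(b\|a)=\rho(b)I(a\|b)$. Differentiate the first expression in $b$ and the second in $a$. This gives

$$D_2=\rho(a)\nabla\lambda,\qquad D_1=-\rho(b)\nabla\lambda,\qquad\nabla\lambda=\psi'(b)-\psi'(a).$$

So (2.1) holds, and $\nabla\sigma_D=\{\rho(a)+\rho(b)\}\nabla\lambda$. By (5.4) again,

$$\sigma_D(a)=-\rho(a)\{I(a\|b)+I(b\|a)\}=\{\rho(a)+\rho(b)\}\lambda(a).$$

Therefore $\sigma_D=\{\rho(a)+\rho(b)\}\lambda$.

(b) Take as the compact set the path of Lemma 5.6. If no $\epsilon$ exists, there are contrasts $D^{(k)}$ with $\mathcal E_{D^{(k)}}>(1-1/k)C$ on the whole path. The integral of $dD^{(k)}$ around the path is zero. So there is a point $p_k$ of the path, with velocity $\xi_k$, at which $dD^{(k)}(\xi_k)\le0$. By (5.5), the score $\sigma_k$ of $D^{(k)}$ at $p_k$ satisfies

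$$\Gamma(\xi_k,\sigma_k/\|\sigma_k\|)\le0.$$

Along a subsequence, $(p_k,\xi_k)$ converges to a point $p$ of the path and a possibly one-sided velocity $\xi$ at $p$. By Lemma 5.4(b), $\sigma_k/\|\sigma_k\|\to\lambda/\|\lambda\|$, where $\lambda$ is the log-likelihood ratio at $p$. Thus $\Gamma(\xi,\lambda)\le0$, which contradicts the positivity of $\xi$. □
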